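\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand\dif{\mathop{}\!\mathrm{d}}
\newcommand\one{\mathbf{1}}

\title{A Short Proof of Consistency in Subjectivity Learning Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subjectivity learning was proposed by Su, Guo and Chen for data in which one input has several correct labels. Their main result is that empirical global risk minimization (EGRM) is strictly consistent exactly when one-sided uniform convergence holds, and that this happens under two entropy conditions and a rule coupling the two sample sizes. Their proof rests on a law of large numbers for coupled variables and on the Vapnik--Chervonenkis inequality. We give a short, self-contained proof that uses neither. The equivalence follows from the unbiasedness of the empirical risk, and needs no independence between sample pairs. The entropy conditions are handled by a product of linear factors whose mean is exactly one, and the coupling rule disappears. We also reprove the risk gap. Finally, we show that the constant in the original tail bound is incorrect, and we prove corrected bounds, one of them with the best possible leading constant.
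\end{abstract}

\section{Introduction}

Classical learning theory studies a machine that fits one mapping from inputs to labels. Real data often call for several mappings, since the same object may be labelled by its name, its colour or its taste. Su, Guo and Chen \cite{SGC} let the machine distribute the data among \emph{subjects} and fit one mapping to each subject. The machine is evaluated by a \emph{global risk}, and is trained on an empirical version of that risk built from $l$ data samples and $m$ subject samples.

The central question is whether this training is consistent. The answer in \cite{SGC} has two parts. Its key theorem (Theorem~3 there) identifies strict consistency with one-sided uniform convergence, and its Corollary~1 derives that convergence from entropy conditions. The obstacle is that the $ml$ terms of the empirical risk are dependent. For the first part, the authors develop a law of large numbers in which $l$ is tied to $m$, and insert it into the classical proof of Vapnik and Chervonenkis. For the second, they quote the Vapnik--Chervonenkis (VC) inequality and take a union bound over the subjects.

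Three observations replace these tools. First, an unbiased estimate that is rarely too small is also rarely too large, given uniform integrability. One-sided convergence therefore supplies its own law of large numbers. Second, a product $\prod_i(1+\sigma_i t_i)$ with independent fair signs $\sigma_i$ has mean one. Symmetrizing such a product gives uniform convergence with no concentration inequality. Third, convexity reduces an average over subjects to a single subject. The results are as follows.

(1) For the equivalence, we prove the full statement of \cite{SGC}, with any sample sizes and any dependence between sample pairs (Theorem~\ref{th:equiv}).

(2) For the conditions of consistency, we prove from first principles that the two entropy conditions alone suffice (Theorem~\ref{th:cond}). Theorems~\ref{th:equiv} and~\ref{th:cond} form the main result, and their proofs use nothing else in this paper.

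(3) For the accompanying results, we shorten the proof of the risk gap (Theorem~\ref{th:gap}), disprove the tail bound as printed in \cite{SGC} (Proposition~\ref{prop:false}), and strengthen the version that the original argument supports (Theorem~\ref{th:bound}).

\section{Related Work}

The earlier work falls into two groups. The first concerns the meaning of consistency. Strict consistency and the equivalence for one i.i.d.\ sample are due to Vapnik and Chervonenkis \cite{VC91,Vapnik}, and \cite{SGC} adapts their proof to two samples. For the necessity of uniform convergence we keep their idea of rounding the risk to finitely many levels. Our change is in the converse. Unbiasedness is a familiar way to compare the expected empirical minimum with the true minimum; see for example \cite[Appendix B.1]{Ala}. Zhang, Jiang and Chen \cite{ZJC} continue the study of conflicting data, with a different sampling model and bounds of VC type.

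The second group concerns uniform deviations. The ghost sample, the counting of patterns and the reduction to level sets come from \cite{VC71,Vapnik}. Devroye \cite{Devroye} and Catoni \cite{Catoni} improve the constants by enlarging the ghost sample. The closest argument to ours is that of Portier \cite{Portier}, who symmetrizes exponential moments by Jensen's inequality and applies a sub-Gaussian bound. For sets that miss the sample, he uses a weight of mean exactly one, which is a boundary case of our product. Products of linear factors are the standard device of estimation by betting \cite{WSR}. The use of convexity for an average of dependent terms is Hoeffding's \cite[Section 5]{Hoeffding}, and it is applied to multi-sample risk minimization in \cite{CCB}. The proof of our Theorem~\ref{th:bound} uses Serfling's martingale \cite{Serfling}.

Thus the ingredients are classical. The two steps that we have not seen before are the removal of the law of large numbers from the equivalence, and the symmetrization of the linear product in Lemma~\ref{lem}.

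\section{The Framework of Subjectivity Learning}

This section recalls the two learning problems of \cite{SGC} and compares their optimal risks.

\subsection{Problem Statement}

A data sample $z=(x,y)$ has distribution $F(z)$. Traditional learning chooses a predictor $g(z)$ from a class $G_1$ to minimize
\[
R_t(g)=\int L(z,g(z))\dif F(z).
\]
Subjectivity learning adds a subject $\tau$ with distribution $F(\tau)$. It chooses a predictor $g(z,\tau)$ from a class $G\supseteq G_1$, and an attribution $h(z,\tau)=p(\tau|z)/p(\tau)$. Thus $h\geq0$ and $\int h(z,\tau)\dif F(\tau)=1$.

\subsection{Global Risk Functional}

\begin{definition}
The \textbf{global risk} of $(g,h)$ is
\[
R_s(g,h)=\iint L_0(z,\tau,g(z,\tau))\,h(z,\tau)\dif F(z)\dif F(\tau).
\]
\end{definition}

All losses are integrable. The two losses are called \emph{equivalent} if $R_s(g,h)=R_t(g)$ whenever $g\in G_1$. This is the form in which \cite{SGC} uses the notion. It holds, for example, when $L_0(z,\tau,u)=L(z,u)$.

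\subsection{Risk Gap}

\begin{theorem}\label{th:gap}
For equivalent losses, $\inf R_t\geq\inf R_s$. Suppose further that the infima are attained at $g_1^*$ and $(g^*,h^*)$, and that $g^*$ is not almost everywhere equal to a function of $z$ alone under $\dif\mu=h^*\dif F(z)\dif F(\tau)$. Then $\inf R_t>\inf R_s$ in each of the following cases:

(i) every $L_0(z,\tau,\cdot)$ is injective, and $G$ consists of all measurable predictors;

(ii) every $L_0(z,\tau,\cdot)$ is strictly convex, and $G$ is convex.
\end{theorem}
\begin{proof}
Given in the Supplementary Material.
\end{proof}

Case (i) is Theorem~1 of \cite{SGC}, with the assumptions made inside its proof written out. Some assumption on the loss is needed, since for the zero loss every predictor is optimal and there is no gap. Case (ii) adds the squared loss. We now turn from the optimal risk to the process of learning it.

\section{The Theory of Consistency}

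We first recall the learning principle. We then state the two parts of the main result, and finally discuss explicit error bounds.

\subsection{Principle of EGRM}

Index the admissible pairs $(g,h)$ by $\alpha\in\Lambda$, and write $Q(z,\tau,\alpha)=L_0(z,\tau,g(z,\tau))h(z,\tau)$. The local and global risks are
\[
R^{lo}(\tau,\alpha)=\int Q(z,\tau,\alpha)\dif F(z),\qquad
R(\alpha)=\int R^{lo}(\tau,\alpha)\dif F(\tau).
\]
Let $z_1,\dots,z_l$ and $\tau_1,\dots,\tau_m$ be two independent i.i.d.\ samples. EGRM minimizes
\[
R_{emp}(\alpha)=\frac1{ml}\sum_{j=1}^m\sum_{i=1}^l Q(z_i,\tau_j,\alpha).
\]
Limits are taken along any fixed sequence of pairs $(m,l)$, which we omit from the notation. As in \cite{SGC}, the suprema, infima and pattern counts below are understood to be measurable. We write $t_+=\max(t,0)$.

\subsection{Convergence without Coupled Variables}

For every real $c$ such that $\Lambda(c)=\{\alpha:R(\alpha)\geq c\}$ is nonempty, put
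\[
r(c)=\inf_{\alpha\in\Lambda(c)}R(\alpha),\qquad
D_c=r(c)-\inf_{\alpha\in\Lambda(c)}R_{emp}(\alpha).
\]
Also put $\Delta=\sup_{\alpha\in\Lambda}\big(R(\alpha)-R_{emp}(\alpha)\big)$.

\begin{definition}
EGRM is \textbf{strictly consistent} if $D_c\to0$ in probability for every such $c$. \textbf{One-sided uniform convergence} means that $P\{\Delta>\varepsilon\}\to0$ for every $\varepsilon>0$.
\end{definition}

\begin{theorem}[\textbf{Equivalent Theorem}]\label{th:equiv}
Suppose that $a\leq R(\alpha)\leq A$ for all $\alpha\in\Lambda$, where $a$ and $A$ are constants. Then EGRM is strictly consistent if and only if one-sided uniform convergence holds. This remains true for dependent samples, provided each pair $(z_i,\tau_j)$ has distribution $F(z)\times F(\tau)$.
\end{theorem}
\begin{proof}
Given in the Supplementary Material.
\end{proof}

The loss $Q$ need not be bounded here, and no relation between $m$ and $l$ is required.

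\subsection{Conditions of Consistency}

It remains to bound $\Delta$. From now on we assume, with \cite{SGC}, that $A_z\leq Q\leq B_z$ and $A_\tau\leq R^{lo}\leq B_\tau$. Write $b_z=B_z-A_z>0$ and $b_\tau=B_\tau-A_\tau>0$.

The \emph{level sets} of a bounded class $\mathcal F$ of functions are the sets $S=\{f\geq\beta\}$ with $f\in\mathcal F$ and $\beta_0\leq\beta\leq\beta_1$, where $\beta_0$ and $\beta_1$ are the infimum and supremum of all values taken by the class. Let $N_{\mathcal F}(x_1,\dots,x_n)$ be the number of distinct patterns $(\one_S(x_1),\dots,\one_S(x_n))$ that they produce.

\begin{definition}
Let $\mathcal R=\{R^{lo}(\cdot,\alpha):\alpha\in\Lambda\}$ and $\mathcal Q_\tau=\{Q(\cdot,\tau,\alpha):\alpha\in\Lambda\}$. The \textbf{annealed entropies} of the subjects and of the data are
\[
\hat H_\tau(n)=\ln E\,N_{\mathcal R}(\tau_1,\dots,\tau_n),\qquad
\hat H_z(n)=\ln E\,N_{\mathcal Q_{\tau_1}}(z_1,\dots,z_n).
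\]
\end{definition}

In \cite{SGC} the data entropy is defined for a fixed subject, and one bound is used for all subjects. Our $\hat H_z$ averages over the subject, so it is at most any such bound.

\begin{theorem}[\textbf{Sufficient Conditions of Consistency}]\label{th:cond}
Let $I(x)=2x^2(1-8x)$. For all $m,l\geq1$ and $u,v>0$,
\begin{equation}\label{eq:main}
P\{\Delta\geq u+v\}\leq
\exp\big\{\hat H_\tau(2m)-mI(u/b_\tau)\big\}
+\exp\big\{\hat H_z(2l)-lI(v/b_z)\big\}.
\end{equation}
Consequently, if $\hat H_\tau(n)/n\to0$ and $\hat H_z(n)/n\to0$, then one-sided uniform convergence holds at an exponential rate and EGRM is strictly consistent, however $m$ and $l$ tend to infinity.
\end{theorem}
\begin{proof}
Given in the Supplementary Material.
\end{proof}

Corollary~1 of \cite{SGC} has the same conclusion under the additional rule
\begin{equation}\label{eq:rule}
l>\frac{2b_z^2}{\varepsilon^2}\ln m+\frac{b_z^2}{b_\tau^2}\,m .
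\end{equation}
The level sets of a single function give at most $n+1$ patterns on $n$ points. Hence the law of large numbers in \cite[Theorem~2]{SGC} is now a special case, and it does not need \eqref{eq:rule} either.

\subsection{Error Bounds for Global Risk Controlling}

The explicit constants require a correction. Theorem~5 of \cite{SGC} asserts, with $\kappa=1$, that
\begin{equation}\label{eq:printed}
P\{\Delta>\varepsilon\}\leq
4\exp\Big\{\hat H_\tau(2m)-\frac{\kappa m(\varepsilon-1/m)^2}{b_\tau^2}\Big\}
+4m\exp\Big\{\hat H_z(2l)-\frac{\kappa l(\varepsilon-1/l)^2}{b_z^2}\Big\}.
\end{equation}
It relies on Theorem~4 there, whose statement has $\varepsilon$ where its proof obtains $\varepsilon/2$. No other proof can recover the printed constant.

\begin{proposition}\label{prop:false}
For every $\kappa>1/2$ there are $\varepsilon>0$ and a sequence of problems, each with finite $\Lambda$ and satisfying \eqref{eq:rule}, along which the left side of \eqref{eq:printed} tends to $1$ and the right side tends to $0$.
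\end{proposition}
\begin{proof}
Given in the Supplementary Material.
\end{proof}

With $u=v=\varepsilon/2$, the rates in \eqref{eq:main} are $\frac12(\varepsilon/b)^2(1-4\varepsilon/b)$ for $b=b_\tau,b_z$. So the short proof attains the best leading constant, $1/2$. The original argument gives \eqref{eq:printed} with $\kappa=1$ and $\varepsilon/2$ in place of $\varepsilon$ on the right, that is, the constant $1/4$. Our bound \eqref{eq:main} improves on it for $\varepsilon\leq\min(b_\tau,b_z)/8$. The next theorem covers large $\varepsilon$ as well.

\begin{theorem}\label{th:bound}
For all $m,l\geq1$ and $\varepsilon>0$, the inequality $R(\alpha)<R_{emp}(\alpha)+\varepsilon$ holds for all $\alpha\in\Lambda$ simultaneously with probability at least $1-\eta$, where
\[
\eta=3\exp\Big\{\hat H_\tau(2m)-\frac{m\varepsilon^2}{4b_\tau^2}\Big\}
+3\exp\Big\{\hat H_z(2l)-\frac{l\varepsilon^2}{4b_z^2}\Big\}.
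\]
\end{theorem}
\begin{proof}
Given in the Supplementary Material.
\end{proof}

A class of sets of VC dimension at most $d$ gives at most $(en/d)^d$ patterns on $n\geq d\geq1$ points \cite{Sauer,Vapnik}. Let $h_\tau\in[1,2m]$ bound the VC dimension of the level sets of $\mathcal R$, and let $h_z\in[1,2l]$ do the same for every $\mathcal Q_\tau$. The two entropies may then be replaced by
\[
h_\tau\Big(1+\ln\frac{2m}{h_\tau}\Big)\qquad\text{and}\qquad
h_z\Big(1+\ln\frac{2l}{h_z}\Big).
\]
Thus Theorem~\ref{th:bound} implies Theorems~5 and~6 of \cite{SGC} with $\varepsilon/2$ restored, throughout the range $\varepsilon/2\geq1/\min(m,l)$ where their shifted deviations are nonnegative. It also removes the factor $m$ from the second term. The printed form of Theorem~6 was deduced from \eqref{eq:printed}, and we neither prove nor disprove that form.

\section{Conclusion}

The consistency of EGRM follows from unbiasedness, one product identity and convexity. Neither a separate law of large numbers nor the VC inequality is needed. The shorter proof also shows that the coupling rule comes from the method rather than from the learning problem. For a fixed class that satisfies the entropy conditions, the numbers of subjects and of data samples may grow at unrelated speeds.

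\clearpage
\begin{center}
\textbf{\LARGE Supplementary Material}
\end{center}

The proofs appear in the order of the statements. The second and third sections contain the whole proof of the main result.

\section{Proof of the Risk Gap}

\begin{proof}[\textbf{Proof of Theorem \ref{th:gap}}]
Every value of $R_t$ is a value of $R_s$, which gives the first claim. For the second, define $\tilde g\in G$ pointwise. In case (i), take whichever of $g^*$ and $g_1^*$ has the smaller loss, as in \cite{SGC}. In case (ii), take their midpoint. The loss of $\tilde g$ is at most the average of the two losses. It is strictly smaller on $\{g^*\neq g_1^*\}$, which has positive $\mu$-measure. Hence
\[
\inf R_s\leq R_s(\tilde g,h^*)<\tfrac12\big(\inf R_s+\inf R_t\big).\qedhere
\]
\end{proof}

\section{Proof of the Equivalent Theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{th:equiv}}]
Fix $\varepsilon>0$ and write $X_\alpha=R(\alpha)-R_{emp}(\alpha)$. If $\alpha\in\Lambda(c)$ and $R(\alpha)\leq r(c)+\varepsilon$, then
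\begin{equation}\label{eq:sandwich}
X_\alpha-\varepsilon\leq D_c\leq\Delta .
\end{equation}
The left inequality holds because $D_c\geq r(c)-R_{emp}(\alpha)$. The right one holds because $R_{emp}\geq R-\Delta\geq r(c)-\Delta$ on $\Lambda(c)$.

\emph{Assume strict consistency.} For each $\alpha$, apply \eqref{eq:sandwich} with $c=\varepsilon\lfloor R(\alpha)/\varepsilon\rfloor$. Since $R$ is bounded, these values of $c$ form a finite set $C$. Therefore $\Delta\leq\varepsilon+\max_{c\in C}D_c$, and $P\{\Delta>2\varepsilon\}\to0$.

\emph{Assume one-sided uniform convergence.} Given $c$, fix $\alpha\in\Lambda(c)$ with $R(\alpha)\leq r(c)+\varepsilon$. The variable $X_\alpha$ is an average of terms distributed as $W=R(\alpha)-Q(z_1,\tau_1,\alpha)$, which is integrable with mean zero. So $EX_\alpha=0$, and $E(X_\alpha-K)_+\leq E(W-K)_+$ for every $K>0$ by convexity. Since $X_\alpha\leq\Delta$,
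\[
\tfrac12E|X_\alpha|=E(X_\alpha)_+\leq E\min(\Delta_+,K)+E(W-K)_+ .
\]
The first term on the right tends to zero by bounded convergence, and the second is arbitrarily small for large $K$. Thus $X_\alpha\to0$ in probability, and \eqref{eq:sandwich} gives $P\{|D_c|>2\varepsilon\}\to0$.
\end{proof}

\section{Proof of the Consistency Condition}

We need one lemma, about a single sample.

\begin{lemma}\label{lem}
Let $x_1,\dots,x_{2n}$ be i.i.d., let the functions in $\mathcal F$ take values in a common interval of length $b$, and put
\[
Y=\sup_{f\in\mathcal F}\Big(Ef(x_1)-\frac1n\sum_{i=1}^nf(x_i)\Big),\qquad
N=N_{\mathcal F}(x_1,\dots,x_{2n}).
\]
Then for $0<\theta<1$,
\[
E\,(1+\theta Y/b)^n\leq e^{n\psi(\theta)}EN,\qquad\text{where }\ \psi(\theta)=\frac{\theta^2}{8(1-\theta)^2}.
\]
\end{lemma}

\begin{proof}
For a level set $S$, let $p_S=P\{x_1\in S\}$ and $d_S=p_S-\frac1n\sum_{i=1}^n\one_S(x_i)$. We have $f=\beta_0+\int_{\beta_0}^{\beta_1}\one_{\{f\geq\beta\}}\dif\beta$. Also $\sup_Sd_S\geq0$, because the whole space is a level set. Hence
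\begin{equation}\label{eq:level}
-1\leq Y/b\leq\sup_S d_S .
\end{equation}

Let $\sigma_1,\dots,\sigma_n$ be independent fair signs, independent of the sample. Then
\begin{equation}\label{eq:product}
\begin{split}
E\sup_S\prod_{i=1}^n\big[1+\theta(p_S-\one_S(x_i))\big]
&\leq E\sup_S\prod_{i=1}^n\big[1+\theta(\one_S(x_{n+i})-\one_S(x_i))\big]\\
&=E\sup_S\prod_{i=1}^n\big[1+\theta\sigma_i(\one_S(x_{n+i})-\one_S(x_i))\big]\leq EN .
\end{split}
\end{equation}
Indeed, the first product is the conditional mean of the second given $x_1,\dots,x_n$. The equality holds because exchanging $x_i$ with $x_{n+i}$ preserves the distribution. For the last step, fix the $2n$ points. The supremum is then at most a sum of $N$ nonnegative products, one for each pattern, and each has mean $1$ over the signs.

Finally, for each $S$, the $n$ factors of the first product lie in an interval of length $\theta$ inside $[1-\theta,\infty)$. Their average is $1+\theta d_S$, and their empirical variance is at most $\theta^2/4$. Expand the logarithm about this average and sum over $i$. The linear terms cancel, and $(\ln)''\geq-(1-\theta)^{-2}$ on the interval, so the product is at least $(1+\theta d_S)^ne^{-n\psi(\theta)}$. Now combine \eqref{eq:level} and \eqref{eq:product}.
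\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:cond}}]
As in \cite{SGC}, add and subtract the average local risk. This gives $\Delta\leq U+V$, where $V=\frac1m\sum_{j=1}^mV_j$ and
\[
U=\sup_\alpha\Big(R(\alpha)-\frac1m\sum_{j=1}^mR^{lo}(\tau_j,\alpha)\Big),\qquad
V_j=\sup_\alpha\Big(R^{lo}(\tau_j,\alpha)-\frac1l\sum_{i=1}^lQ(z_i,\tau_j,\alpha)\Big).
\]
Apply Lemma~\ref{lem} to $\mathcal R$ and, conditionally on $\tau_1$, to $\mathcal Q_{\tau_1}$. The $V_j$ are identically distributed, and $t\mapsto(1+\theta t)^l$ is convex on $[-1,1]$. Therefore
\[
E(1+\theta U/b_\tau)^m\leq e^{\hat H_\tau(2m)+m\psi(\theta)},\qquad
E(1+\theta V/b_z)^l\leq E(1+\theta V_1/b_z)^l\leq e^{\hat H_z(2l)+l\psi(\theta)}.
\]
For $x>0$, the choice $\theta=4x/(1+4x)$ gives $\psi(\theta)=2x^2$ and
\[
\ln(1+\theta x)-\psi(\theta)\geq\frac{\theta x}{1+\theta x}-2x^2
=\frac{4x^2}{(1+2x)^2}-2x^2\geq I(x).
\]
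Markov's inequality, with $x=u/b_\tau$ and with $x=v/b_z$, now bounds $P\{U\geq u\}$ and $P\{V\geq v\}$ by the two terms of \eqref{eq:main}.

Given $\varepsilon>0$, take $0<u=v<\min(\varepsilon/2,b_\tau/8,b_z/8)$. Both rates in \eqref{eq:main} are then positive. Under the entropy conditions, the two terms decay exponentially in $m$ and in $l$ respectively. Theorem~\ref{th:equiv} gives strict consistency.
\end{proof}

Consistency also follows if the data entropy condition is assumed only for each fixed subject, with no uniformity. In that case the same estimate, conditionally on $\tau_1$, shows that $(V_1)_+\to0$ in probability. Bounded convergence then gives $EV_+\leq E(V_1)_+\to0$.

\section{Proof of the Error Bounds}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:false}}]
Fix $0<x<1/2$. By Stirling's formula, the average of $n$ independent fair bits is below $\frac12-x$ with probability $e^{-nk(x)+o(n)}$, where
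\[
k(x)=(\tfrac12+x)\ln(1+2x)+(\tfrac12-x)\ln(1-2x)=2x^2+O(x^4).
\]
We may therefore fix $\delta\in(0,1/2)$ so small that $\gamma=2\delta^2(1+4\delta)$ satisfies
\begin{equation}\label{eq:gamma}
\max\big\{k(\delta),\ (1+3\delta)\delta^{-2}k(\delta^2)\big\}<\gamma<4\kappa\delta^2 .
\end{equation}
Put $\varepsilon=2\delta^2$, $l=\lceil(1+3\delta)m/\delta^2\rceil$ and $K=\lceil e^{\gamma m}\rceil$, and let $m\to\infty$. Let $\tau$ and $z$ be uniform on $\{0,1\}^K$, and define
\[
Q(z,\tau,(s,t))=\delta\tau^{(s)}+z^{(t)},\qquad(s,t)\in\Lambda=\{1,\dots,K\}^2,
\]
where superscripts denote coordinates. Then $R^{lo}=\delta\tau^{(s)}+\frac12$, $b_\tau=\delta$ and $b_z=1+\delta$. Since $1+3\delta>(1+\delta)^2$, rule \eqref{eq:rule} holds for large $m$.

The $K$ coordinates are independent. By the first inequality in \eqref{eq:gamma}, with probability tending to $1$ some coordinate $s$ of the subject sample has average below $\frac12-\delta$, and some coordinate $t$ of the data sample has average below $\frac12-\delta^2$. For this $(s,t)$ we have $R-R_{emp}>\delta\cdot\delta+\delta^2=\varepsilon$. So the left side of \eqref{eq:printed} tends to $1$.

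On the other hand, $\mathcal R$ and each $\mathcal Q_\tau$ have at most $K+2$ level sets, so both entropies are at most $\gamma m+O(1)$. Also $l\varepsilon^2/b_z^2\geq m\varepsilon^2/b_\tau^2=4\delta^2m$. The right side of \eqref{eq:printed} is thus at most $\exp\{(\gamma-4\kappa\delta^2)m+o(m)\}$, which tends to $0$.
\end{proof}

For the last proof, which is not needed for consistency, we replace the exchanges of pairs by a random permutation. We use Hoeffding's lemma \cite{Hoeffding}: if $\xi$ has mean zero and lies in an interval of length $\rho$, then $Ee^{s\xi}\leq e^{s^2\rho^2/8}$ for all real $s$.

\begin{proof}[\textbf{Proof of Theorem \ref{th:bound}}]
Take the setting of Lemma~\ref{lem} and let $\lambda>0$. By \eqref{eq:level} and Jensen's inequality,
\[
Ee^{\lambda Y/b}\leq E\sup_S\exp\Big\{\frac\lambda n\sum_{i=1}^n\big(\one_S(x_{n+i})-\one_S(x_i)\big)\Big\}.
\]
A uniformly random permutation of the $2n$ points leaves the right side unchanged. Fix the points, and bound the supremum by the sum over the $N$ patterns. For one pattern, let $w_1,\dots,w_{2n}$ be its permuted entries, and let $M_r$ be the average of the last $r$ of them. The exponent equals
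\[
2\lambda(M_n-M_{2n})=2\lambda\sum_{r=n}^{2n-1}(M_r-M_{r+1}).
\]
Given $w_1,\dots,w_{2n-r-1}$, the increment $M_r-M_{r+1}=(M_{r+1}-w_{2n-r})/r$ has mean zero and lies in an interval of length $1/r$. Moreover,
\[
\sum_{r=n}^{2n-1}\frac1{r^2}\leq\frac{n+1}{n}\sum_{r=n}^{2n-1}\frac1{r(r+1)}=\frac{n+1}{2n^2}.
\]
Applying Hoeffding's lemma conditionally to each increment, we obtain
\[
Ee^{\lambda Y/b}\leq EN\cdot\exp\Big\{\frac{\lambda^2(n+1)}{4n^2}\Big\}.
\]

As in the proof of Theorem~\ref{th:cond}, this bound applies to $U$ and, by convexity, to $V$. For $0<x\leq1$, the choice $\lambda=2n^2x/(n+1)$ gives
\[
\frac{\lambda^2(n+1)}{4n^2}-\lambda x=-\frac{n^2x^2}{n+1}\leq1-nx^2 .
\]
Since $e<3$, Markov's inequality yields
\[
P\{U\geq b_\tau x\}\leq3e^{\hat H_\tau(2m)-mx^2},\qquad
P\{V\geq b_zx\}\leq3e^{\hat H_z(2l)-lx^2}.
\]
For $x>1$ these events are empty, so the bounds hold for all $x>0$. Hence
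\[
P\{\Delta\geq\varepsilon\}\leq P\{U\geq\varepsilon/2\}+P\{V\geq\varepsilon/2\}\leq\eta.\qedhere
\]
\end{proof}

\end{document}
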